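# A Short Correctness Proof for Distributed Algorithms that Solve Boolean Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of the main theorem of Qi, Li, Jing, Wang, Proutiere and Shi on solving Boolean equations over a network. Their algorithm lifts each private equation to a linear one, runs projection consensus from random initial values, and lists the Boolean vectors in the affine hull of the outputs. Every node then obtains the exact solution set with probability one, and a version with finitely many iterations succeeds with high probability. We show that the first statement holds because the consensus limit is a surjective affine function of the initial values. The second follows because affine independence is an open condition. The convergence of projection consensus is derived from a single identity. The argument also determines the exact number of rounds required. Finally, a direct calculation proves the differential privacy theorem of the same authors, with the constant 8 in place of one that is exponential in the number of variables.

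## 1 Introduction

A system of Boolean equations may be spread over many agents, none of whom wishes to hand its equation to the others. Qi et al. [1] showed that such a system can be solved with tools designed for linear equations over networks. We are interested in how little is needed to prove their algorithms correct.

### 1.1 Boolean Equations over a Network

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected simple undirected graph on $\mathrm V=\{1,\dots,n\}$, and let $\mathrm N_i$ be the set of neighbors of node $i$. Node $i$ knows only the $i$th equation of the system

$$f_i(x)=\sigma_i,\qquad i=1,\dots,n, \tag{1}$$

where $f_i:\{0,1\}^m\to\{0,1\}$ and $\sigma_i\in\{0,1\}$. Write $\mathcal S_i$ for the solution set of that equation. Each node is to compute $\mathcal S=\bigcap_i\mathcal S_i$ by exchanging real state vectors with its neighbors. As in the main theorem of [1], we assume that $\mathcal S\neq\emptyset$.

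### 1.2 Contributions

We prove the main result of [1] in both its exact form [1, Theorem 1] and its finite-iteration form [1, Theorem 2]. The algorithms are unchanged, and no hypothesis is added. There are three simplifications.

(i) *Convergence.* The proof in [1] imports a convergence theorem for general convex sets [4] and identifies the limit by a conservation law based on [5]. We observe that one step of the recursion is a symmetric operator on the product of the local solution spaces. This gives convergence and its exponential rate together.

(ii) *Exact recovery.* The proof in [1] writes the limit as a projection of the averaged initial values and appeals to the rank of a random $2^m\times2^m$ matrix. We need neither the formula nor the matrix. Surjectivity of the limit map already forces each round to add a dimension until the solution space is spanned.

(iii) *Finitely many iterations.* The proof in [1] uses a contradiction argument to find the dimension of the fitted subspace. It then excludes false solutions by expanding Boolean vectors in projected samples, which requires a bound on the coefficients. We obtain both conclusions from the openness of one set.

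The most advanced tool used is the spectral theorem for symmetric matrices. Two further results are not needed for the main proof: the exact number of rounds required, which corrects [1, Theorem 3], and a stronger form of the privacy guarantee [1, Theorem 5]. We do not treat the satisfiability test of [1, Theorem 4].

### 1.3 Related Work

The algorithms are due to Qi et al. [1], as is the plan of showing that the random outputs span the lifted solution space. A journal version appeared as [2]. Our numbering and comparisons refer only to the arXiv version [1], and we know of no proof by other authors. The lifting is the matrix representation of Boolean mappings of Cheng and Qi [3].

Projection consensus was introduced by Nedić, Ozdaglar and Parrilo [4]. For its use in solving linear equations, see [5, 6] and the recent monograph [7]. The statement of our Lemma 1 is known, and Yi et al. [8] prove a more general one for random graphs. Restricting the Laplacian to the product of the local solution spaces is an idea used in continuous time by Anderson, Mou, Morse and Helmke [9]. The corresponding symmetric iteration matrix appears in the rate bounds of [8].

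The general position of random points and the openness of affine independence are standard facts. Our contribution is to reduce the two theorems to them. In the privacy result, the passage from sensitivity to privacy is the usual Laplace argument [10, 11], and only the sensitivity bound is new.

### 1.4 Paper Organization

Section 2 describes and verifies the three subroutines. Section 3 states the solvers and their correctness theorems. Section 4 treats differential privacy, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

Put $d=2^m$ and index the coordinates of $\mathbb R^d$ by $x\in\{0,1\}^m$. The standard basis vectors $\mathbf e_x$ are called *Boolean vectors*. For $X\subseteq\{0,1\}^m$, let $\mathbf y[X]$ be the sum of the coordinates of $\mathbf y$ indexed by $X$. We write $\mathsf{Aff}$ for the affine hull and $\|\cdot\|$ for the Euclidean norm.

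### 2.1 Linear Representation of Boolean Equations

Node $i$ replaces its Boolean equation by the affine subspace

$$\mathcal E_i=\{\mathbf y\in\mathbb R^d:\ \mathbf y[\mathcal S_i]=1,\ \ \mathbf y[\mathcal S_i^c]=0\}. \tag{2}$$

These two constraints are the rows of the equation $\mathbf M_{f_i}\mathbf y=\Theta_1(\sigma_i)$ in [1]. Let $\mathcal E=\bigcap_i\mathcal E_i$. Substituting $\mathbf e_x$ in (2) gives

$$\mathbf e_x\in\mathcal E\iff x\in\mathcal S. \tag{3}$$

In particular, $\mathcal E$ is nonempty. Its points have coordinate sum one, so

$$r:=\dim\mathcal E\le 2^m-1.$$

### 2.2 Projection Consensus

Let $\mathcal P_i$ be the orthogonal projection onto $\mathcal E_i$, and fix $0<\eta<1/n$. The nodes update the state $\mathbf x(t)=(\mathbf x_1(t),\dots,\mathbf x_n(t))\in\mathbb R^{nd}$ by

$$\mathbf x_i(t+1)=\mathcal P_i\Big(\mathbf x_i(t)+\eta\sum_{j\in\mathrm N_i}\big(\mathbf x_j(t)-\mathbf x_i(t)\big)\Big). \tag{4}$$

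**Lemma 1.** *There is an affine map $\Lambda$ from $\mathbb R^{nd}$ onto $\mathcal E$ such that $\mathbf x_i(t)\to\Lambda(\mathbf x(0))$ for every $i$. Moreover, there are $C_0,\gamma_0>0$ such that*

$$\|\mathbf x_i(t)-\Lambda(\mathbf x(0))\|\le C_0e^{-\gamma_0t}\quad\text{for all } i,\ t \text{ and } \mathbf x(0)\in[0,1]^{nd}. \tag{5}$$

*Proof.* Move the origin of $\mathbb R^d$ to a point of $\mathcal E$, which preserves the form of (4). One step of (4) is now a linear map $\Phi$ from $\mathbb R^{nd}$ into the linear subspace $U=\mathcal E_1\times\dots\times\mathcal E_n$. Each $\mathcal P_i$ is symmetric and fixes $\mathcal E_i$ pointwise. So for $\mathbf u\in\mathbb R^{nd}$ and $\mathbf v\in U$,

$$\langle\Phi\mathbf u,\mathbf v\rangle=\langle\mathbf u,\mathbf v\rangle-\eta\sum_{\{i,j\}\in\mathrm E}\langle\mathbf u_i-\mathbf u_j,\ \mathbf v_i-\mathbf v_j\rangle. \tag{6}$$

Thus $\Phi|_U$ is symmetric. Its eigenvalues lie in $(0,1]$, because for $\mathbf u=\mathbf v$ the sum in (6) is nonnegative and at most

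$$\sum_{i<j}\|\mathbf u_i-\mathbf u_j\|^2=n\|\mathbf u\|^2-\Big\|\sum_i\mathbf u_i\Big\|^2\le n\|\mathbf u\|^2 .$$

If $\Phi\mathbf u=\mathbf u$, the sum in (6) vanishes, so all $\mathbf u_i$ agree by connectivity. The fixed space of $\Phi$ is therefore $F=\{(\mathbf y,\dots,\mathbf y):\mathbf y\in\mathcal E\}$.

By the spectral theorem, $\Phi^t=(\Phi|_U)^{t-1}\Phi$ converges exponentially in operator norm to a linear map with values in $F$. This map fixes $F$ pointwise, so it is onto $F$. Moving the origin back gives $\Lambda$, and (5) holds because the cube is bounded. ∎

**Remark 1.** In the shifted coordinates, (6) shows that $\langle\mathbf x(t),\mathbf v\rangle$ is constant in $t$ for each $\mathbf v\in F$. Hence $\Lambda(\mathbf x(0))$ is the projection of $\frac1n\sum_i\mathbf x_i(0)$ onto $\mathcal E$. This is the output of the subroutine $\mathsf{DistributedLAE}$ in [1]. We will not use the formula.

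### 2.3 Boolean Vector Search

Given $\mathbf y_1,\dots,\mathbf y_k\in\mathbb R^d$, let $L$ be the span of the vectors $\mathbf y_s-\mathbf y_1$. After reordering the coordinates, Gaussian elimination gives a basis of $L$ as the columns of a matrix $\begin{bmatrix}\mathbf B\\ \mathbf I\end{bmatrix}$. Put $\mathbf R=[\,\mathbf I\ \ {-\mathbf B}\,]$, with $\mathbf R=\mathbf I$ if $L=\{0\}$.

The subroutine $\mathsf{BooleanVectorSearch}$ returns all $x$ for which the column $\mathbf R\mathbf e_x$ equals $\mathbf R\mathbf y_1$. This is [1, Algorithm 1] with its two tests written as one. Since $\ker\mathbf R=L$, the output is

$$\{x:\ \mathbf e_x\in\mathsf{Aff}(\mathbf y_1,\dots,\mathbf y_k)\}. \tag{7}$$

## 3 Distributed Boolean Equation Solvers

Both solvers run (4) in $k$ rounds. In each round, every node draws its initial state uniformly from $[0,1]^d$, independently of all other draws. The initial network states $\boldsymbol\beta_1,\dots,\boldsymbol\beta_k$ are thus independent and uniform on $[0,1]^{nd}$. We write $\mathbf y_s=\Lambda(\boldsymbol\beta_s)$.

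### 3.1 The Solver with Exact Projection Consensus

> **Algorithm 1** ([1, Algorithm 2]).
> 1. Node $i$ forms $\mathcal E_i$.
> 2. For $s=1,\dots,k$, the network runs (4) from $\boldsymbol\beta_s$, and each node records the limit $\mathbf y_s$.
> 3. Each node returns $\mathsf{BooleanVectorSearch}(\mathbf y_1,\dots,\mathbf y_k)$.

**Theorem 1.** *Assume that (1) is satisfiable. Let $k=2^m+1$, or more generally $k\ge r+1$. Then, with probability one, Algorithm 1 returns $\mathcal S$ at every node.*

The proof is in Appendix A.

### 3.2 The Solver with Approximate Projection Consensus

Now each round is stopped after $T$ steps. Let $C_0,\gamma_0$ be any constants satisfying (5). Fix $C_*\ge C_0$ and $0<\gamma_*\le\gamma_0$, and put $\epsilon_T=kC_*e^{-\gamma_*T}$.

> **Algorithm 2** ([1, Algorithm 3]).
> 1. Node $i$ forms $\mathcal E_i$.
> 2. For $s=1,\dots,k$, the network runs $T$ steps of (4) from $\boldsymbol\beta_s$, and node $i$ records its final state $\widehat{\mathbf y}_{i,s}$.
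> 3. Node $i$ calls an affine subspace $\mathcal A\subseteq\mathbb R^d$ *feasible* if $\sum_{s=1}^k\operatorname{dist}(\widehat{\mathbf y}_{i,s},\mathcal A)\le\epsilon_T$.
> 4. Among the feasible subspaces of least dimension, node $i$ chooses an $\mathcal A$ containing the most Boolean vectors. It returns $\{x:\mathbf e_x\in\mathcal A\}$.

**Theorem 2.** *Under the hypotheses of Theorem 1, the probability that Algorithm 2 returns $\mathcal S$ at every node tends to one as $T\to\infty$. This holds however ties are broken in Step 4.*

The proof is in Appendix B.

### 3.3 The Number of Rounds

The condition $k\ge r+1$ in Theorem 1 is sharp.

**Proposition 1.** *If $1\le k\le r$, then Algorithm 1 returns the empty set with probability one.*

The proof follows that of Theorem 1 in Appendix A.

**Example 1.** Take $m=n=2$ and the equations $x_1=0$ and $x_2=0$. In the coordinate order $00,01,10,11$,

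$$\mathcal E=\{(1-\tau,\ \tau,\ \tau,\ -\tau):\tau\in\mathbb R\}.$$

So $r=1$, and two rounds are needed. Theorem 3 of [1] asserts that $2^m-\chi_0+1$ rounds suffice, where $\chi_0$ is the number of values taken by $(f_1,\dots,f_n)$. Here $\chi_0=4$, which would allow a single round. That count must therefore be replaced by $r+1$.

## 4 The Differentially Private Solver

Two systems are *adjacent* if their local solution sets agree, except that at one node a single solution is exchanged for a non-solution. An algorithm is *$\varepsilon$-differentially private* if, between adjacent systems, the probability of any event concerning the node states changes by a factor of at most $e^\varepsilon$.

The private solver [1, Algorithm 5] runs $K$ rounds of $T$ steps, with initial states drawn as in Section 3. At each step, node $i$ adds independent Laplace noise of density $e^{-|\omega|/\lambda}/(2\lambda)$ to every coordinate of the right side of (4). It then projects the result onto $[-1,1]^d$. The rest of the algorithm is local processing of the final states.

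**Theorem 3.** *This solver is $\varepsilon$-differentially private whenever $\lambda\ge 8TK/\varepsilon$.*

The proof is in Appendix C. Theorem 5 of [1] has $6+(2+6\cdot2^{m/2})2^m$ in place of 8. The noise parameter is called a variance in [1], but it enters the proof there as the scale $\lambda$, and we read it in that way.

## 5 Conclusions

We have proved the correctness of the Boolean equation solvers of Qi et al. from first principles. Once the consensus limit is known to be affine and surjective, both solvers rest on the affine independence of $r+1$ outputs. The proofs of Theorems 1 and 2 use the network only through Lemma 1. They therefore apply to any distributed linear solver with the same properties, and to any initial distribution with a density on the cube. The exponential size of the states is a feature of the algorithms and is not reduced here.

## Appendices

### A. Proofs of Theorem 1 and Proposition 1

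*Proof of Theorem 1.* Let $1\le s\le r$, and condition on $\boldsymbol\beta_1,\dots,\boldsymbol\beta_s$. The hull $\mathcal H=\mathsf{Aff}(\mathbf y_1,\dots,\mathbf y_s)\subseteq\mathcal E$ has dimension less than $r$. Since $\Lambda$ is affine and onto $\mathcal E$, the preimage $\Lambda^{-1}(\mathcal H)$ is a proper affine subspace of $\mathbb R^{nd}$ and has volume zero. Hence $\mathbf y_{s+1}=\Lambda(\boldsymbol\beta_{s+1})\notin\mathcal H$ almost surely. It follows that

$$\mathbf y_1,\dots,\mathbf y_{r+1}\ \text{ almost surely form an affine basis of }\mathcal E. \tag{8}$$

Then $\mathsf{Aff}(\mathbf y_1,\dots,\mathbf y_k)=\mathcal E$, and every node returns $\mathcal S$ by (7) and (3). ∎

*Proof of Proposition 1.* By (7) and (3), only elements of $\mathcal S$ can be returned. Fix $x\in\mathcal S$ and repeat the argument above with $\mathcal H=\mathsf{Aff}(\mathbf e_x,\mathbf y_1,\dots,\mathbf y_s)$ for $0\le s<k$. Since $\dim\mathcal H\le s<r$, the points $\mathbf e_x,\mathbf y_1,\dots,\mathbf y_k$ are almost surely affinely independent. So $x$ is not returned. ∎

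### B. Proof of Theorem 2

Call a tuple $(\mathbf a_1,\dots,\mathbf a_{r+1})$ of points of $\mathbb R^d$ *good* if it is affinely independent and remains so when any one $\mathbf e_x$ with $x\notin\mathcal S$ is appended. Affine independence is the nonvanishing of some minor, so the good tuples form an open set.

By (8) and (3), the tuple $(\mathbf y_1,\dots,\mathbf y_{r+1})$ is almost surely good. Let $\rho$ be its distance from the set of tuples that are not good, in the norm $\sum_s\|\mathbf a_s\|$. Then $\rho$ is almost surely positive and does not depend on $T$, so $\mathbb P(2\epsilon_T<\rho)\to1$. We show that every node $i$ returns $\mathcal S$ when $2\epsilon_T<\rho$.

By (5), we have $\sum_{s=1}^k\|\widehat{\mathbf y}_{i,s}-\mathbf y_s\|\le\epsilon_T$, so $\mathcal E$ is feasible. Let $\mathcal A$ be any feasible subspace, and let $\mathbf a_s$ be its point nearest to $\widehat{\mathbf y}_{i,s}$. The triangle inequality gives

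$$\sum_{s=1}^{r+1}\|\mathbf a_s-\mathbf y_s\|\le2\epsilon_T<\rho,$$

so $\mathcal A$ contains a good tuple. Thus $\dim\mathcal A\ge r$, and $\dim\mathcal A\ge r+1$ if $\mathcal A$ contains some $\mathbf e_x$ with $x\notin\mathcal S$.

The least feasible dimension is therefore $r$, and feasible subspaces of this dimension contain $\mathbf e_x$ only for $x\in\mathcal S$. One of them, namely $\mathcal E$, contains all these vectors. Hence so does every maximizer in Step 4, and node $i$ returns $\mathcal S$. ∎

### C. Proof of Theorem 3

Let two adjacent systems differ at node $\ell$, where the solution sets are $X$ and $X'=(X\setminus\{a\})\cup\{b\}$, with $a\in X$ and $b\notin X$. Put $p=|X|\ge1$ and $q=d-p\ge1$, and let $\mathbf v\in[-1,1]^d$.

The two constraints in (2) involve disjoint sets of coordinates. So $\mathcal P_\ell$ adds $(1-\mathbf v[X])/p$ to each coordinate of $\mathbf v$ in $X$, and adds $-\mathbf v[X^c]/q$ to each other coordinate. These amounts have absolute value at most $1+1/p$ and $1$, respectively. The same description holds for $\mathcal P'_\ell$ with $X'$ in place of $X$.

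The vectors $\mathcal P_\ell(\mathbf v)$ and $\mathcal P'_\ell(\mathbf v)$ therefore differ by

- $|v_a-v_b|/p\le2/p$ at each of the $p-1$ coordinates in $X\cap X'$;
- $|v_a-v_b|/q\le2/q$ at each of the $q-1$ coordinates outside $X\cup X'$;
- at most $2+1/p$ at each of $a$ and $b$.

Summing gives

$$\|\mathcal P_\ell(\mathbf v)-\mathcal P'_\ell(\mathbf v)\|_1\le\frac{2(p-1)}p+\frac{2(q-1)}q+4+\frac2p\le8. \tag{9}$$

Consider the record consisting of all initial states and all noisy vectors $\boldsymbol\xi$ before projection onto $[-1,1]^d$. The node states are a function of this record that does not depend on the Boolean system. The density of the record is the density of the initial states, multiplied by one factor

$$(2\lambda)^{-d}\exp\big(-\|\boldsymbol\xi-\mathcal P_i(\mathbf v)\|_1/\lambda\big)$$

for each node, step and round. Here $\mathbf v$ is the argument of $\mathcal P_i$ in (4). It is determined by earlier entries of the record, and it lies in $[-1,1]^d$ because it is a convex combination of states.

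At a given record, only the $TK$ factors of node $\ell$ differ between the two systems. By (9), each changes by a factor of at most $e^{8/\lambda}$. The density thus changes by a factor of at most $e^{8TK/\lambda}\le e^\varepsilon$. Integrating over any event proves the theorem. ∎
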